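# A SHORT PROOF OF CONVERGENCE FOR INEXACT FORWARD–BACKWARD ALGORITHMS USING THE MODEL DECREASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonettini, Prato, and Rebegoldi studied a linesearch forward–backward method for minimizing the sum, bounded from below, of an analytic function with Lipschitz gradient and a lower semicontinuous, convex, subanalytic function. They proved that bounded sequences of iterates have finite length, provided that the errors in the proximal step decay suitably. We give a short proof of this theorem that uses no envelope, surrogate function, or abstract descent scheme. Each iteration is measured by one number, the optimal decrease of the proximal model. The Łojasiewicz inequality for the objective bounds this number from below, and the theorem follows from a telescoping sum. The argument needs only one limit point, and it covers, with a variable metric, any bounded relative error combined with absolute errors whose square roots are summable. For purely relative errors it also yields the known convergence rates.

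**Key words.** forward–backward algorithms, inexact proximal operator, Łojasiewicz inequality, nonconvex optimization

**AMS subject classifications.** 65K05, 90C26, 90C30

## 1. Introduction.

Many regularized models in imaging and statistics lead to the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x), \tag{1.1}$$

with $f_0$ smooth and $f_1$ convex. A forward–backward (FB) iteration at $x^{(k)}$ minimizes the strongly convex model

$$h_k(z)=\nabla f_0(x^{(k)})^T(z-x^{(k)})+\frac1{2\alpha_k}\|z-x^{(k)}\|_{D_k}^2+f_1(z)-f_1(x^{(k)}), \tag{1.2}$$

where $\alpha_k$ is a steplength and $D_k$ is a positive definite matrix. The minimizer $y^{(k)}$ often has no closed form, so one accepts a point at which $h_k$ is within $\epsilon_k$ of its minimum [5, 13, 17].

For nonconvex $f_0$, the usual route to convergence of the iterates is the Kurdyka–Łojasiewicz (KL) framework of [2]. It requires a small subgradient of $f$ at each iterate. This was imposed as a hypothesis in [6], and it can fail for inexact steps [8, Example 1]. Bonettini, Prato, and Rebegoldi nevertheless proved convergence of bounded sequences for analytic $f_0$ and subanalytic $f_1$, under either of two decay conditions on $\epsilon_k$ [8, Theorem 8]. Their proof builds a surrogate function of $2n+1$ variables from the FB envelope [18] and shows that it is subanalytic. It then bounds the gradient of the surrogate by comparing proximal points in two metrics, uniformizes the KL inequality, and solves a recursion between consecutive steps. Smooth surrogates are also used in [12, 20].

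The closest simplification is due to the same authors [9]. For relative errors, they apply the KL inequality to the lifted function $f(x)+t^2/2$ at the exact point $y^{(k)}$, which never has to be computed. That argument was developed into an abstract scheme with six conditions in [7], on which the recent analysis in [15] is based. Xu, Li, and Pong [19] give a broad framework for weakly convex functions in which only the objective is assumed to be KL. Their tools include approximate subdifferentials, a Brøndsted–Rockafellar lemma, and a KL calculus rule for lifted functions. Their convergence theorem concerns bounded sequences whose absolute errors decay geometrically or polynomially.

The aim of this paper is to prove [8, Theorem 8] directly. We measure everything by the optimal *model decrease*

$$r_k^2=-\min_z h_k(z).$$

Let $s_k$ be the gap between $f(x^{(k)})$ and its limit. Up to constants, the proof consists of three facts.

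1. The step has length at most $r_k$.
2. Either $r_k^2$ is below the absolute error, or $s_k-s_{k+1}\ge r_k^2$.
3. Near a limit point, $s_k^\theta\le r_k$ for some $\theta<1$.

In the first case of fact 2, the steps are summable by hypothesis. In the second, $r_k\le s_k^{-\theta}(s_k-s_{k+1})$, which is bounded by a telescoping term. All three facts concern the same iteration, so there is no recursion to solve. The only nonelementary input is the Łojasiewicz inequality for $f$ itself.

Several ingredients come from earlier work. The use of the exact point $y^{(k)}$ is taken from [9]. Drusvyatskiy, Ioffe, and Lewis [10] showed that a small model decrease gives a nearby, almost stationary point with almost the same value. For $\theta=1/2$, fact 3 is a local form of the proximal Polyak–Łojasiewicz inequality, which Karimi, Nutini, and Schmidt derived from the KL inequality [11, Appendix G]. Related transfers of KL exponents appear in [14, 20]. The linesearch estimate is of the type found in [5, 13], and the final summation is Łojasiewicz's argument in the discrete form of [1]. Our contribution is the observation that these ingredients, expressed through $r_k$ and combined with the alternative in fact 2, already prove the whole theorem.

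Section 2 states the assumptions and the Łojasiewicz inequality. Section 3 describes the algorithm and proves convergence and rates. Section 4 contains the conclusions.

## 2. Problem description and preliminaries.

### 2.1. Notation.

We write $\|\cdot\|$ for the Euclidean norm and set $\|x\|_D^2=x^TDx$. For $\mu\ge1$, $\mathcal M_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$. The graph of a function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is $\{(x,g(x)):x\in\operatorname{dom}g\}$. The function $g$ is *subanalytic* if its graph is a subanalytic set [3, Definition 2.1].

### 2.2. Problem description.

The following hypotheses are in force throughout.

ASSUMPTION 1.

(i) *$f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous.*

(ii) *$f_0:\mathbb R^n\to\mathbb R$ is $C^1$ on an open set $\Omega\supseteq\overline{\operatorname{dom}f_1}$, and $\nabla f_0$ is $L$-Lipschitz on $\operatorname{dom}f_1$.*

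(iii) *$f$ is bounded from below.*

The function $f$ is then lower semicontinuous. At each $x\in\operatorname{dom}f_1$, its Fréchet and limiting subdifferentials both equal

$$\partial f(x)=\nabla f_0(x)+\partial f_1(x),$$

where $\partial f_1$ is the convex subdifferential [16, Exercise 8.8(c), Proposition 8.12]. A point $x$ is *stationary* if $0\in\partial f(x)$.

The next hypothesis is [8, Assumption 3] without the requirement that $f_1$ be bounded from below.

ASSUMPTION 2. *$f_0$ is real analytic on $\Omega$, and $f_1$ is subanalytic.*

### 2.3. The Łojasiewicz inequality.

DEFINITION 1. *The function $f$ satisfies the* Łojasiewicz inequality *at $\bar x\in\operatorname{dom}f$ with exponent $\theta\in[\frac12,1)$ if there are $c,\rho>0$ such that*

$$f(y)-f(\bar x)\le c\|v\|^{1/\theta}\quad\text{whenever}\quad\|y-\bar x\|\le\rho,\quad f(y)\le f(\bar x)+\rho,\quad v\in\partial f(y). \tag{2.1}$$

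Restricting $\theta$ to $[\frac12,1)$ loses nothing, because (2.1) persists, with a larger $c$, when $\theta$ is increased.

We use the following standard result of Bolte, Daniilidis, Lewis, and Shiota. They state it for globally subanalytic functions, a class that contains every function with a bounded subanalytic graph.

THEOREM 1 (see [4, section 4]; Theorem 11 and Corollary 12 in the arXiv version). *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with a bounded subanalytic graph, and let $g(\bar x)=0$. There are $\theta\in(0,1)$ and $c,\rho>0$ such that $g(y)\le c\|v\|^{1/\theta}$ whenever $0<g(y)\le\rho$ and $v$ is a Fréchet subgradient of $g$ at $y$.*

It is noted in [8, section 2.4] that $f$ is a KL function under Assumption 2. For completeness, here is the localization that deduces this from Theorem 1.

LEMMA 1. *Under Assumptions 1 and 2, $f$ satisfies the Łojasiewicz inequality, with some exponent, at every $\bar x\in\operatorname{dom}f$.*

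*Proof.* The analytic diffeomorphism $(x,t)\mapsto(x,t+f_0(x))$ of $\Omega\times\mathbb R$ maps the graph of $f_1$ onto that of $f$. The latter is therefore subanalytic in $\Omega\times\mathbb R$.

Take a closed ball $B\subset\Omega$ centered at $\bar x$. Let $g=f-f(\bar x)$ on the closed set $S=\{x\in B:f(x)\le f(\bar x)+1\}$, and let $g=+\infty$ elsewhere. Then $g$ is lower semicontinuous and its graph is bounded and subanalytic. Since $g\ge f-f(\bar x)$ with equality on $S$, every $v\in\partial f(y)$ with $y\in S$ is a Fréchet subgradient of $g$ at $y$. Theorem 1 now gives (2.1), which is trivial when $f(y)\le f(\bar x)$. ∎

## 3. Algorithm and convergence analysis.

### 3.1. Description of the algorithm.

The method is that of [8, Algorithm 3.1].

---

**Algorithm 3.1.** Inexact FB method with variable metric and linesearch.

Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\mu\ge1$, $\beta,\delta\in(0,1)$, and $x^{(0)}\in\operatorname{dom}f_1$. For $k=0,1,2,\dots$:

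STEP 1. Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in\mathcal M_\mu$. Let $y^{(k)}$ denote the minimizer of (1.2).

STEP 2. Find $\tilde y^{(k)}$ with

$$h_k(\tilde y^{(k)})<0,\qquad h_k(\tilde y^{(k)})-h_k(y^{(k)})\le\epsilon_k. \tag{3.1}$$

STEP 3. Put $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.

STEP 4. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$f(x^{(k)}+\lambda d^{(k)})\le f(x^{(k)})+\beta\lambda h_k(\tilde y^{(k)}). \tag{3.2}$$

STEP 5. Put $x^{(k+1)}=\tilde y^{(k)}$ if $f(\tilde y^{(k)})<f(x^{(k)}+\lambda_kd^{(k)})$, and $x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}$ otherwise.

---

Since $h_k(x^{(k)})=0$, STEP 2 is impossible only when $x^{(k)}$ minimizes $h_k$, that is, when $x^{(k)}$ is stationary. In that case the method stops and there is nothing to prove. We therefore consider an infinite run, for which

$$r_k:=\sqrt{-h_k(y^{(k)})}>0\qquad\text{for all }k.$$

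We impose a single condition on the errors.

ASSUMPTION 3. *There are $\tau\ge0$ and numbers $e_k\ge0$ such that*

$$\epsilon_k\le\tau\,|h_k(\tilde y^{(k)})|+e_k\quad\text{for all }k,\qquad\sum_k\sqrt{e_k}<\infty .$$

This contains both alternatives of [8, Assumption 4].

- The first has $\alpha_k\equiv\alpha<1/L$, $D_k\equiv I$, and $\sum_k\sqrt{\epsilon_k}<\infty$. Take $\tau=0$ and $e_k=\epsilon_k$.
- The second has $\epsilon_k=\frac{\tau_k}2|h_k(\tilde y^{(k)})|$ with $\tau_k\ge0$ and $\sum_k\sqrt{\tau_k}<\infty$. Take $\tau=\frac12\sup_k\tau_k$ and $e_k=0$.

### 3.2. Estimates in terms of the model decrease.

We use two properties of the model. Put $K=L+\mu/\alpha_{\min}$ and $\kappa=\sqrt{8\mu\alpha_{\max}}$. First, the Lipschitz continuity of $\nabla f_0$ on the convex set $\operatorname{dom}f_1$ gives

$$|f(z)-f(x^{(k)})-h_k(z)|\le\frac K2\|z-x^{(k)}\|^2\qquad\forall\,z\in\operatorname{dom}f_1. \tag{3.3}$$

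Second, $h_k$ is strongly convex with modulus $1/(\mu\alpha_{\max})$ and vanishes at $x^{(k)}$. Hence

$$-r_k^2\le h_k\Big(\frac{z+x^{(k)}}2\Big)\le\frac12h_k(z)-\frac1{\kappa^2}\|z-x^{(k)}\|^2,$$

and so

$$h_k(z)\le0\quad\Longrightarrow\quad\|z-x^{(k)}\|\le\kappa r_k. \tag{3.4}$$

LEMMA 2. *Under Assumptions 1 and 3, there are $C,a>0$ such that, for every $k$:*

(i) *$\|x^{(k+1)}-x^{(k)}\|\le Cr_k$ and $\|y^{(k)}-x^{(k)}\|\le Cr_k$;*

(ii) *$|f(y^{(k)})-f(x^{(k)})|\le Cr_k^2$, and some $v^{(k)}\in\partial f(y^{(k)})$ has $\|v^{(k)}\|\le Cr_k$;*

(iii) *the linesearch terminates, $f(x^{(k+1)})<f(x^{(k)})$, and*

$$r_k^2\le2e_k\qquad\text{or}\qquad ar_k^2\le f(x^{(k)})-f(x^{(k+1)}). \tag{3.5}$$

*Proof.* Let $C=\max\{\kappa,\,K\kappa,\,1+K\kappa^2/2\}$.

(i) Apply (3.4) to $y^{(k)}$ and $\tilde y^{(k)}$, and note that $x^{(k+1)}$ lies on the segment from $x^{(k)}$ to $\tilde y^{(k)}$.

(ii) The first bound follows from (3.3) and (3.4) at $z=y^{(k)}$. The optimality condition $0\in\partial h_k(y^{(k)})$ says that

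$$v^{(k)}:=\nabla f_0(y^{(k)})-\nabla f_0(x^{(k)})-\alpha_k^{-1}D_k(y^{(k)}-x^{(k)})\in\partial f(y^{(k)}),$$

and $\|v^{(k)}\|\le K\|y^{(k)}-x^{(k)}\|\le K\kappa r_k$.

(iii) For $\lambda\in(0,1]$, (3.3), the convexity of $h_k$, and (3.4) give

$$f(x^{(k)}+\lambda d^{(k)})-f(x^{(k)})\le\lambda h_k(\tilde y^{(k)})+C\lambda^2r_k^2.$$

Thus (3.2) holds whenever $C\lambda r_k^2\le(1-\beta)|h_k(\tilde y^{(k)})|$. The linesearch therefore terminates, and STEP 5 gives

$$f(x^{(k)})-f(x^{(k+1)})\ge\beta\lambda_k|h_k(\tilde y^{(k)})|>0 .$$

By (3.1) and Assumption 3, $r_k^2\le(1+\tau)|h_k(\tilde y^{(k)})|+e_k$. If $r_k^2>2e_k$, it follows that $|h_k(\tilde y^{(k)})|\ge\eta r_k^2$ with $\eta=1/(2+2\tau)$. Then (3.2) holds for every positive $\lambda\le\bar\lambda:=(1-\beta)\eta/C<1$, so $\lambda_k\ge\delta\bar\lambda$. This proves (3.5) with $a=\beta\delta\bar\lambda\eta$. ∎

### 3.3. Convergence analysis under the Łojasiewicz inequality.

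Every bounded sequence has a limit point, so the following theorem contains [8, Theorem 8].

THEOREM 2. *Let Assumptions 1 and 3 hold, and let $\bar x$ be a limit point of $\{x^{(k)}\}$.*

(i) *The point $\bar x$ is stationary, and $f(x^{(k)})\to f(\bar x)$.*

(ii) *If $f$ satisfies the Łojasiewicz inequality at $\bar x$, in particular if Assumption 2 holds, then*

$$\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|<\infty\qquad\text{and}\qquad x^{(k)}\to\bar x.$$

*Proof.* (i) The values $f(x^{(k)})$ decrease to a finite limit $\bar f$, so $r_k\to0$ by (3.5). For $z\in\operatorname{dom}f_1$, the inequality $h_k(z)\ge-r_k^2$ and (3.3) give

$$f(x^{(k)})-r_k^2\le f(z)+\frac K2\|z-x^{(k)}\|^2.$$

Pass to the limit along a subsequence converging to $\bar x$. By lower semicontinuity,

$$f(\bar x)\le\bar f\le f(z)+\frac K2\|z-\bar x\|^2\qquad\forall\,z\in\operatorname{dom}f_1.$$

In particular $\bar x\in\operatorname{dom}f_1$, and the choice $z=\bar x$ gives $f(\bar x)=\bar f$. Moreover, $\bar x$ minimizes $f+\frac K2\|\cdot-\bar x\|^2$, so $0\in\partial f(\bar x)$.

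(ii) Let $\theta,c,\rho$ be as in (2.1), and put $s_k=f(x^{(k)})-f(\bar x)>0$. Since $r_k\to0$ and $s_k\to0$, Lemma 2(i)–(ii) provides $k_0$ such that

$$r_k\le1,\qquad\|y^{(k)}-x^{(k)}\|\le\rho/2,\qquad f(y^{(k)})\le f(\bar x)+\rho\qquad\forall\,k\ge k_0.$$

Let $J=\{k\ge k_0:\|x^{(k)}-\bar x\|\le\rho/2\}$. For $k\in J$, inequality (2.1) applies at $y^{(k)}$, and Lemma 2(ii) gives

$$s_k\le f(y^{(k)})-f(\bar x)+Cr_k^2\le c(Cr_k)^{1/\theta}+Cr_k^2 .$$

Since $r_k\le1$ and $1/\theta\le2$, we obtain, with $b=(cC^{1/\theta}+C)^\theta$,

$$s_k^\theta\le b\,r_k\qquad\forall\,k\in J. \tag{3.6}$$

If $k\in J$ and the second alternative in (3.5) holds, then (3.6) and the concavity of $t\mapsto t^{1-\theta}$ yield

$$ar_k\le\frac{s_k-s_{k+1}}{r_k}\le b\,\frac{s_k-s_{k+1}}{s_k^\theta}\le\frac b{1-\theta}\big(s_k^{1-\theta}-s_{k+1}^{1-\theta}\big).$$

In either alternative, therefore,

$$r_k\le w_k:=\sqrt{2e_k}+\frac b{a(1-\theta)}\big(s_k^{1-\theta}-s_{k+1}^{1-\theta}\big)\qquad\forall\,k\in J. \tag{3.7}$$

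The numbers $w_k$ are nonnegative and summable over all $k$. As $\bar x$ is a limit point, some $j\ge k_0$ satisfies

$$\|x^{(j)}-\bar x\|+C\sum_{k\ge j}w_k\le\rho/2.$$

Then $j\in J$. If $j,\dots,k\in J$, Lemma 2(i) and (3.7) give $\|x^{(k+1)}-\bar x\|\le\rho/2$, so $k+1\in J$. By induction, every $k\ge j$ lies in $J$, and

$$\sum_{k\ge j}\|x^{(k+1)}-x^{(k)}\|\le C\sum_{k\ge j}w_k<\infty.$$

The sequence thus converges, necessarily to $\bar x$. ∎

This completes the proof of the main theorem. The rest of the section records what else the same inequalities give.

REMARK 1. Theorem 2(ii) also holds if $f$ only has the general KL property at $\bar x$. This means that, for some $\rho>0$,

$$\phi'(f(y)-f(\bar x))\,\|v\|\ge1\quad\text{whenever}\quad\|y-\bar x\|\le\rho,\quad0<f(y)-f(\bar x)\le\rho,\quad v\in\partial f(y).$$

Here $\phi$ is continuous and concave on $[0,\rho]$ and $C^1$ on $(0,\rho]$, with $\phi(0)=0$ and $\phi'>0$.

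To see this, enlarge $k_0$ so that $s_{k_0}\le\rho$, and let $k\in J$. If $f(y^{(k)})-f(\bar x)\ge s_k/2$, then $Cr_k\phi'(s_k/2)\ge1$. Otherwise $s_k/2\le Cr_k^2$ by Lemma 2(ii). In both cases $1/r_k\le\psi'(s_k)$ for the increasing concave function

$$\psi(s)=2C\phi(s/2)+\sqrt{8Cs}.$$

Using this in place of (3.6), we get (3.7) with $w_k=\sqrt{2e_k}+(\psi(s_k)-\psi(s_{k+1}))/a$. The rest of the proof is unchanged.

For purely relative errors, the rates can be read off from (3.6).

THEOREM 3. *Let Assumptions 1 and 3 hold with $e_k\equiv0$. Suppose that $f$ satisfies the Łojasiewicz inequality with exponent $\theta\in[\frac12,1)$ at a limit point $\bar x$ of $\{x^{(k)}\}$, and let $s_k=f(x^{(k)})-f(\bar x)$.*

(i) *If $\theta=\frac12$, then $s_k=\mathcal O(q^k)$ for some $q\in(0,1)$.*

(ii) *If $\theta>\frac12$, then $s_k=\mathcal O(k^{-1/(2\theta-1)})$.*

*In both cases $\|x^{(k)}-\bar x\|=\mathcal O(s_k^{1-\theta})$.*

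*Proof.* Since $r_k>0$, the second alternative in (3.5) always holds. With $\gamma=a/b^2$, (3.6) then gives

$$s_k-s_{k+1}\ge\gamma s_k^{2\theta}\qquad\text{for all large }k.$$

This proves (i). For $\theta>\frac12$, the convexity of $t\mapsto t^{1-2\theta}$ gives, for large $k$,

$$s_{k+1}^{1-2\theta}-s_k^{1-2\theta}\ge(2\theta-1)s_k^{-2\theta}(s_k-s_{k+1})\ge(2\theta-1)\gamma,$$

and (ii) follows by summation. Finally, $\|x^{(k)}-\bar x\|\le C\sum_{i\ge k}w_i=\mathcal O(s_k^{1-\theta})$ for large $k$. ∎

The rates in [8, Theorem 9] are expressed through the exponent of a surrogate rather than that of $f$. We check that nothing is lost; this comparison is the only place where the envelope appears. Put $M=\mu/\alpha_{\min}$ and, for $x\in\Omega$,

$$E(x)=\min_z\Big\{f_0(x)+\nabla f_0(x)^T(z-x)+\frac M2\|z-x\|^2+f_1(z)\Big\},$$

with minimizer $p(x)$. When $f_0$ is $C^2$ on $\Omega$, the function $E$ is $C^1$ there, and [18, Theorem 2.6]

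$$\nabla E(x)=(MI-\nabla^2f_0(x))(x-p(x)).$$

The surrogate of [8] is $\mathcal F(x,y,t)=E(x)+\frac L2\|y-x\|^2+t^2$.

PROPOSITION 1. *Let Assumptions 1 and 2 hold, let $\bar x$ be stationary, and put $\bar u=(\bar x,\bar x,0)$. Suppose that, for some $\theta\in(0,1)$ and $c>0$,*

$$\mathcal F(u)-\mathcal F(\bar u)\le c\|\nabla\mathcal F(u)\|^{1/\theta}\qquad\text{for all }u\text{ near }\bar u.$$

*Then $\theta\ge\frac12$, and $f$ satisfies the Łojasiewicz inequality at $\bar x$ with exponent $\theta$.*

*Proof.* For $v\in\partial f(x)$, the convexity of $f_1$ gives

$$0\ge E(x)-f(x)\ge v^T(p(x)-x)+\frac M2\|p(x)-x\|^2.$$

Hence $\|p(x)-x\|\le2\|v\|/M$ and $0\le f(x)-E(x)\le\|v\|^2/(2M)$. In particular $E(\bar x)=f(\bar x)$ and $\nabla E(\bar x)=0$, and $\|\nabla E(x)\|\le c_1\|v\|$ for $x$ near $\bar x$ and some constant $c_1$.

The choice $u=(\bar x,\bar x,t)$ gives $t^2\le c(2t)^{1/\theta}$ for small $t>0$, so $\theta\ge\frac12$. The choice $u=(x,x,0)$ gives, for $x$ near $\bar x$,

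$$f(x)-f(\bar x)\le c(c_1\|v\|)^{1/\theta}+\frac{\|v\|^2}{2M}.$$

This implies (2.1) when $\|v\|\le1$. When $\|v\|>1$, (2.1) holds as soon as its constant is at least $\rho$. ∎

Theorem 3 and Proposition 1 thus recover [8, Theorem 9]. Two comments on that statement are needed. Its case $\theta=0$ never occurs, since $\nabla\mathcal F(\bar x,\bar x,t)\to0$ as $t\to0$. Its bound $\mathcal O(e^{-k})$ must be read as R-linear convergence, as the text of [8] indicates. Indeed, exact steps with a small constant $\alpha$ on $f(x)=x^2/2$ give $s_k=(1-\alpha)^{2k}s_0$.

## 4. Conclusions.

We have derived the convergence theorem of [8] from two elementary properties of the proximal model, (3.3) and (3.4), and from the Łojasiewicz inequality for the objective. The key estimate (3.6) compares the objective gap with the model decrease at the same iterate, so no subgradient is needed at the computed points. Under Assumptions 1 and 3, the KL property at a single limit point is enough for finite length. The rates were obtained only for purely relative errors, as in [8]. The proof uses the monotonicity of the objective values, and it does not cover the inertial or approximate descent methods treated in [7, 19].
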